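# The Smooth Kernels That Permit Derivative-Based Boundary Bias Reduction at Every Order and Centering

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smooth, rapidly decreasing kernels for which the boundary correction of Bearse and Rilstone (2009) exists at every order, and for every centering of the kernel, are completely determined. The answer is a formula for the Laplace transform, together with the exclusion of one degenerate case. It joins the Pólya frequency functions with Bondesson's infinitely divisible laws. The symmetric kernels that qualify are exactly those that are Pólya frequency densities. The asymmetric ones include a kernel of infinite order.

## 1. Introduction

Many corrections for the boundary bias of a kernel estimator work by solving a linear system of moment conditions. Gasser and Müller (1979) multiply the kernel by a polynomial. For a nonnegative kernel their system has a Gram matrix and can always be solved. Rice (1984) combines two bandwidths, and Jones (1993) combines a kernel with its derivative. Both are instances of generalized jackknifing (Jones and Foster, 1993).

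Bearse and Rilstone (2009) take the derivative method to arbitrary order and estimate the density and its derivatives together. Their matrix is not in general a Gram matrix, and they assume that it is invertible. This paper determines which smooth kernels make that assumption true at all orders, wherever the kernel is centered.

Let $Y_1,\dots,Y_N$ be i.i.d. with density $f$ on $[0,\infty)$. Throughout, a *kernel* is a real Schwartz function $K$ with $\int K=1$. It need not be symmetric, nonnegative or compactly supported. Write $K^{[s-1]}=(K,K',\dots,K^{(s-1)})^T$ and $\Gamma_s=\mathrm{Diag}(\gamma,\dots,\gamma^s)$, where $\gamma$ is the window width. The estimator of $(f,f',\dots,f^{(s-1)})^T$ is

$$\tilde f^{[s-1]}(y)=\Gamma_s^{-1}Q_s(y/\gamma)^{-1}\frac1N\sum_{i=1}^N K^{[s-1]}\Big(\frac{y-Y_i}{\gamma}\Big),\tag{1.1}$$

where

$$Q_s(q)=\Big[\int_{-\infty}^qK^{(j)}(w)\frac{(-w)^k}{k!}\,dw\Big]_{j,k=0}^{s-1}.\tag{1.2}$$

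Let $\ell\ge-\infty$ be the left end of the support of $K$. We call $K$ **correctable** if $Q_s(q)$ is nonsingular for all $s\ge1$ and all $q>\ell$. Equivalently, (1.1) exists for all $s$, all $y\ge0$ and all translates $K(\cdot+c)$ with $c>\ell$. Translates are included so that the property depends only on the shape of $K$. A kernel placed entirely to the left of zero never meets the boundary, so at that one centering it passes whatever its shape.

Put $L(z)=\int e^{-zw}K(w)\,dw$. Say that $\Phi\in\mathcal R$ if, for some $z_0>0$, the function $\Phi$ is positive on $(0,z_0)$ and satisfies there

$$(\log\Phi)''(z)=\sigma^2+\sum_i\frac1{(\lambda_i-z)^2}+\int_{[0,\infty)}\frac{2\,U(dt)}{(z+t)^3}.\tag{1.3}$$

Here $\sigma\ge0$. The sequence $\lambda_i\ge z_0$ may be empty, finite or infinite, with $\sum\lambda_i^{-2}<\infty$. The measure $U$ is nonnegative, with $\int(1+t)^{-3}U(dt)<\infty$. When $\Phi$ is given by a Laplace integral, absolute convergence on $(0,z_0)$ is part of the requirement.

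The main result, Theorem 1, is that **$K$ is correctable if and only if $L(z)/z\in\mathcal R$ and $K$ is not a nonzero exponential polynomial on any left half-line.** An exponential polynomial is a solution of a homogeneous linear differential equation with constant coefficients. Theorem 2 deduces that a symmetric kernel is correctable exactly when it is a Pólya frequency density.

The closest earlier results belong to the theory of total positivity. Schoenberg (1951) characterized the Pólya frequency densities by their Laplace transforms. By Andréief's identity, $\det Q_s(q)$ is a positive multiple of the integral of
$$\prod_{i<j}(w_j-w_i)\,\det[(-1)^jK^{(j)}(w_i)]$$
over $(-\infty,q]^s$. For $K\ge0$, Förster, Kieburg and Kösters (2021, Theorem 2.9) show that this *integrand* is nonnegative exactly when $K$ is a Pólya frequency function of order $s$. The inequality $\det Q_s\ge0$ for such kernels is therefore known. We assume only that the *integral* does not vanish. The resulting class is much larger, and contains every kernel in the class of Bondesson (1981).

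Kwaśnicki and Simon (2022) characterize bell-shaped functions by a formula related to (1.3). Their measure must have a density that crosses each integer level at most once, whereas $U$ has no such restriction. Karp (2021) shows that nonvanishing Wronskians force total positivity for finite flags of polynomials.

The idea of the proof is as follows. Let $c_0$ be the integral of $K$ from $-\infty$, let $c_1,c_2,\dots$ be the successive integrals of $c_0$, and let $c_{-1},c_{-2},\dots$ be its derivatives. Replacing $(-w)^k$ by $(q-w)^k$ in (1.2) is a unit triangular column operation. Hence

$$\det Q_s(q)=\det[c_{k-j}(q)]_{j,k=0}^{s-1}=W(c_0,\dots,c_{s-1})(q),\tag{1.4}$$

where $W$ denotes the Wronskian. In the second order case this is $c_0^2-c_1c_{-1}=-c_1^2(\log c_1)''$, so its positivity is a log-concavity condition. At higher orders, positivity of all the determinants gives recurrences in $s$ with positive coefficients. We show that these coefficients spread out as $s$ grows. Averaging over $s$ then produces the measure $U$.

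Section 2 proves the characterization. Section 3 treats two boundaries, gives the bias and variance, and presents examples. Section 4 concludes.

## 2. Existence of the correction

It is convenient to work with a slightly more general function than the integral of a kernel.

**Assumption A.** $F\not\equiv0$ is smooth on $\mathbb R$. It and each of its derivatives are bounded and decrease faster than any power at $-\infty$.

For such $F$ put $\ell=\inf\operatorname{supp}F$, $J=(\ell,\infty)$ and $\hat F(z)=\int e^{-zw}F(w)\,dw$. Let $I$ denote integration from $-\infty$. Put $c_m=I^mF$ and $c_{-m}=F^{(m)}$ for $m\ge0$, and $\tau_s=W(c_0,\dots,c_{s-1})$. An empty Wronskian equals one. With $\mathbf c=(c_m,\dots,c_{m+s-1})^T$, linearity of the determinant gives

$$W(c_{m+1},\dots,c_{m+s})(q)=\int_\ell^q\det\big[\mathbf c(w),\mathbf c(q),\mathbf c'(q),\dots,\mathbf c^{(s-2)}(q)\big]\,dw.\tag{2.1}$$

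A matrix, or a function of two ordered variables, is *totally nonnegative* (TN) if all its minors with increasing arguments are nonnegative. A density $\Omega$ is a *Pólya frequency* (PF) density if $\Omega(w-u)$ is TN. We use four classical facts.

**(F1)** Let $u_0,u_1,\dots$ be smooth on an open interval. All the Wronskians $W(u_0,\dots,u_n)$ are free of zeros if and only if, for every $n$, each nontrivial combination of $u_0,\dots,u_n$ has at most $n$ zeros, counting multiplicity. If these Wronskians are all positive, then $\det[u_k(w_j)]_{j,k=0}^n>0$ for $w_0\le\dots\le w_n$, where repeated nodes stand for successive derivatives (Karlin and Studden, 1966, Chapter XI).

**(F2)** Suppose a matrix with $s$ rows has all minors of order $s-1$ from its first $s-1$ rows positive, and all minors of order $s$ from consecutive columns positive. Then all its minors of order $s$ are positive. This is Fekete's lemma (Pinkus, 2010, Chapter 2).

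**(F3)** A composition $\int T_1(x,u)T_2(u,y)\,\eta(du)$ of TN functions, with $\eta\ge0$, is TN. The function $(u,j)\mapsto u^j$ on $u>0$ is TN. So is the upper triangular matrix $[a^{m-k}/(m-k)!]$ for $a\ge0$ (Karlin, 1968).

**(F4)** A probability density is PF if and only if its Laplace transform near zero is

$$e^{bz+\sigma^2z^2/2}\prod_i\frac{e^{\beta_iz}}{1+\beta_iz},\tag{2.2}$$

with real constants and $0<\sigma^2+\sum\beta_i^2<\infty$ (Schoenberg, 1951).

For $a\ge0$ define a unit upper triangular matrix $T(a)$ by

$$T_{00}=1,\qquad T_{km}=\frac{(m-1)!}{(k-1)!}\,\frac{a^{m-k}}{(m-k)!}\quad(1\le k\le m),$$

with all other entries zero. It is TN by (F3).

**Proposition 1.** *Let $F$ satisfy Assumption A, with $\hat F\in\mathcal R$. Suppose that for every $q\in J$ the functions $c_0,c_1,\dots$ are linearly independent on $(-\infty,q)$ and also on $(q,\infty)$. Then $\tau_s>0$ on $J$ for all $s$.*

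**Proof:** We first show that $(w,m)\mapsto c_m(w)$, $m\ge0$, is TN. Begin with a function whose transform is

$$\hat F(z)=\hat\Omega(z)\exp\Big(\sum_{k=1}^n\frac{u_k}{z+t_k}\Big),\qquad \hat\Omega(z)=Ce^{bz+\sigma^2z^2/2}\prod_i(\lambda_i-z)^{-1}.\tag{2.3}$$

Here the product is finite, $C,\sigma>0$, $u_k\ge0$ and $0\le t_1<\dots<t_n$. By (F4), $\Omega$ is a positive multiple of a PF density. For $z>0$ and $0\le t\le t'$,

$$(z+t)^{-k}=\sum_mT_{km}(t'-t)\,(z+t')^{-m},\qquad (z+t)^{-k}e^{u/(z+t)}=\sum_{m\ge k}\frac{u^{m-k}}{(m-k)!}(z+t)^{-m}.$$

Applying these expansions alternately, starting from $t=0$, gives

$$z^{-m}\hat F(z)=\hat\Omega(z)\sum_{j\ge0}B_{mj}(z+t_n)^{-j},$$

where $B$ is a product of triangular TN matrices. Thus $c_m=\sum_jB_{mj}\,\Omega*\eta_j$. Here $\eta_0$ is the unit mass at zero, and for $j\ge1$ the measure $\eta_j$ has density $u^{j-1}e^{-t_nu}/(j-1)!$ on $(0,\infty)$. The densities of the $\eta_j$ with respect to $\eta_0+du$ form a block diagonal TN function. By (F3), $c_m(w)$ is TN.

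In the general case, replace $\sigma^2$ by $\sigma^2+1/n$, truncate the sum in (1.3), and approximate $(1+t)^{-3}U(dt)$ weakly by finitely supported measures. Choose $C$ and $b$ to match the value and derivative of $\hat F$ at some $a\in(0,z_0)$. This gives functions $F_n$ of type (2.3) with $\hat F_n\to\hat F$ on $(0,z_0)$.

By the continuity theorem for moment generating functions, $e^{-aw}I^mF_n(w)\,dw$ converges weakly to $e^{-aw}c_m(w)\,dw$ for each $m$. Integrate against nonnegative bump functions with disjoint ordered supports, pass to the limit, and shrink the supports. This shows that $c_m(w)$ is TN. Letting nodes coalesce, we find that the integrands in (2.1) are nonnegative. So are $\tau_s$ and $\tau_s^+=W(c_1,\dots,c_s)$.

Now suppose $\tau_{s-1}>0$ on $J$. For $m=0$, the integrand in (2.1) is a combination of $c_0(w),\dots,c_{s-1}(w)$ whose last coefficient is $\pm\tau_{s-1}(q)$. By independence it is not identically zero, so $\tau_s^+>0$ on $J$. The Desnanot–Jacobi identity for the matrix of $\tau_{s+1}$ reads

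$$\tau_s(\tau_s^+)'-\tau_s'\tau_s^+=\tau_{s+1}\tau_{s-1}^+\ge0.$$

Hence $\tau_s/\tau_s^+$ is nonnegative and nonincreasing. If $\tau_s(q)=0$, then $\tau_s$ vanishes on $(q,\infty)$. Since $\tau_{s-1}>0$, this makes $c_{s-1}$ a combination of $c_0,\dots,c_{s-2}$ there, which is excluded. Induction on $s$ completes the proof. QED

The converse is the main step.

**Proposition 2.** *Let $F$ satisfy Assumption A, and suppose $\tau_s>0$ on $J$ for all $s$. Then $F$ and its derivatives decrease exponentially at $-\infty$, and $\hat F\in\mathcal R$.*

**Proof:** *Step 1: Reduction to a probability density.* By (2.1), (F1) and induction on $m$, all Wronskians of consecutive functions $c_m,\dots,c_{m+s-1}$ with $m\ge0$ are positive. Then (F2) and induction on $s$ give

$$W(c_{m_1},\dots,c_{m_s})>0\ \text{ on }J,\qquad 0\le m_1<\dots<m_s.\tag{2.4}$$

Since $\tau_1,\tau_2>0$, the function $\log c_1$ is strictly increasing and concave on $J$. So $c_1(w)\le Ce^{3aw}$ on $\mathbb R$ for some $a>0$. The Landau–Kolmogorov inequality on $(-\infty,w]$ states that $\|c_1^{(j)}\|_\infty\le C_j\|c_1\|_\infty^{2/3}\|c_1^{(3j)}\|_\infty^{1/3}$. It shows that $F$ and each of its derivatives are $O(e^{2aw})$.

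Hence $g_0=e^{-aw}F$ and its derivatives are $O(e^{-a|w|})$. Expanding the exponential in the integral for $I^kg_0$ gives

$$I^kg_0=e^{-aw}\sum_mT_{km}(a)\,c_m.$$

The series can be differentiated termwise, because $c_m\le C(2a)^{-m}e^{2aw}$ for $m\ge0$. The Cauchy–Binet formula and (2.4) now give $W(g_0,\dots,I^{s-1}g_0)\ge e^{-asw}\tau_s>0$.

Let $g$ be the density with mean zero and variance one obtained from $g_0$ by normalization and an increasing affine change of variable. In Steps 2 to 5, $\ell<0$ and $J$ refer to $g$. Put $G=\hat g$ and $d_k=I^{k+1}g$, with negative powers of $I$ meaning derivatives. The argument for (2.4), applied to $g$, shows that every Wronskian of functions $d_k$ with increasing indices $k\ge-1$ is positive on $J$.

*Step 2: Recurrences.* For $q\in J$ and $s\ge0$, let

$$\psi_s(w;q)=\sum_{j=0}^sp_{sj}(q)\,d_{s-j}(w),\qquad p_{s0}=1,$$

be the unique such combination whose $w$-derivatives of order less than $s$ vanish at $w=q$. Define $\phi_s$ in the same way from $d_{-1},\dots,d_{s-1}$, with coefficient one on $d_{s-1}$. Cramer's rule and (F1) give three facts:

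- Both $\psi_s$ and $\phi_s$ are positive for $w>q$.
- The coefficient of $d_0$ in $\psi_s$ and that of $d_{-1}$ in $\phi_s$ are nonzero, with sign $(-1)^s$.
- The number $h_s=\partial_w^s\psi_s(q;q)=W(d_0,\dots,d_s)/W(d_0,\dots,d_{s-1})$ is positive.

For $s\ge1$ put $v_s=h_s/h_{s-1}$, $\epsilon_s=1-v_s$ and $m_s=-p_{s1}$. Put $m_0=0$ and $e_s=m_{s+1}-m_s$. These are functions of $q$, and primes now denote $q$-derivatives. We have

$$\partial_q\psi_s=-v_s\psi_{s-1},\qquad \partial_w\psi_s-v_s\psi_{s-1}=\epsilon_s\phi_s,\qquad \psi_s-\partial_w\psi_{s+1}=e_s\phi_s.\tag{2.5}$$

The first two identities hold for $s\ge1$ and the third for $s\ge0$.

For the first, differentiate the equations defining $\psi_s$. This shows that $\partial_q\psi_s$ is a combination of $d_0,\dots,d_{s-1}$ that vanishes to order $s-1$ at $q$, and that its next derivative there is $-h_s$.

In the other two, the left side is a combination of $d_{-1},\dots,d_{s-1}$ that vanishes to order $s$ at $q$. It is therefore a multiple of $\phi_s$, and the coefficient of $d_{s-1}$ identifies the multiple. Comparing the coefficients of $d_{-1}$ then yields

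$$0<v_s<1,\qquad e_s>0.\tag{2.6}$$

Define

$$P_s=\sum_{j=0}^sp_{sj}z^j,\qquad R_s=z^{s+1}\int_q^\infty\psi_s(w;q)e^{-zw}\,dw\quad(z>0).$$

By (2.5), both $X_s=P_s$ and $X_s=R_s$ satisfy

$$X_s'=-zv_sX_{s-1},\qquad \epsilon_s(X_s-X_{s+1})=ze_s(X_s-v_sX_{s-1}),\qquad s\ge1.\tag{2.7}$$

For $P_s$ this is a comparison of coefficients, and for $R_s$ it is an integration by parts. The same integration, with $\phi_s>0$, shows that $0<R_{s+1}<R_s$ and $v_sR_{s-1}<R_s$. Inserting $R_{s-1}>R_s$ in (2.7), we obtain

$$(1-ze_s)R_s\le R_{s+1}\le R_s,\qquad s\ge1.\tag{2.8}$$

Define $n_s$ by $\log P_s=-m_sz-n_sz^2+O(z^3)$, and put $\tilde n_s=n_{s+1}-e_s^2/2$. Dividing (2.7) by $P_s$ and expanding to second order in $z$ gives, for $s\ge1$,

$$m_s'=v_s,\qquad n_s'=v_se_{s-1},\qquad \epsilon_s(n_s-\tilde n_s)=v_se_se_{s-1}.\tag{2.9}$$

It follows that

$$e_s'=v_{s+1}-v_s=\epsilon_s-\epsilon_{s+1},\qquad \tilde n_s'=v_se_s.\tag{2.10}$$

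*Step 3: Values at the ends of $J$.* As $w\to\infty$, $d_k(w)$ differs by an exponentially small amount from the coefficient of $z^k$ in $e^{wz}G(z)$. That coefficient is a polynomial in $w$, and is zero for $k<0$.

The equations $\sum_jp_{sj}d_{k-j}(q)=0$, $1\le k\le s$, are thus an exponentially small perturbation of a unit triangular system with polynomial entries. So $p_{sj}(q)$ equals the coefficient of $z^j$ in $e^{-qz}/G(z)$, up to an exponentially small error. Consequently $\psi_s(w;q)=(w-q)^s/s!+O(e^{-cq}w^s)$ for $w\ge q\ge1$ and some $c>0$. Since $\log G(z)=z^2/2+O(z^3)$, we get, as $q\to\infty$,

$$m_s-q\to0\ \ (s\ge1),\qquad n_s\to\tfrac12\ \ (s\ge2),\qquad e^{zq}R_s\to1.\tag{2.11}$$

The first convergence is exponentially fast.

At the other end, $m_s>0$ and $m_s'=v_s$ show that $v_s$ is integrable near $\ell$. By (2.7) and induction, $P_s$ has a limit $P_s^*$ as $q\downarrow\ell$. In particular $e_s$ has a limit $\alpha_s\ge0$. Also $R_s\to P_s^*(z)G(z)$ whenever $z>0$ and $G(z)<\infty$. We claim that

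$$P_s^*(z)=\prod_{0\le i<s}(1-\alpha_iz).\tag{2.12}$$

If $\ell=-\infty$, then $v_s\to0$ along some sequence $q\to-\infty$. The claim then follows from $P_1=1-e_0z$ and the second equation in (2.7). If $\ell$ is finite, then $0<R_s\le R_0$ gives $0\le P_s^*(z)\le1$ for all $z>0$. So $P_s^*\equiv1$ and every $\alpha_i$ is zero.

Thus $n_s$ and $\tilde n_s$ both increase from the value $\frac12\sum_{i<s}\alpha_i^2$. With (2.11) this gives

$$\sum_i\alpha_i^2\le1,\qquad 0\le\tilde n_s\le n_{s+1}\le\tfrac12,\qquad e_s\le1\qquad(s\ge1).\tag{2.13}$$

*Step 4: The increments $e_s$ are small.* Put
$$M_s=m_s(0),\qquad \rho_s(q)=m_s(q)-q=\int_q^\infty\epsilon_s,\qquad \delta_s=\sup_Je_s.$$
We show that

$$M_s=O(\sqrt s),\qquad\int_0^\infty\rho_s=O(s),\qquad\sum_{s\ge2}\frac{\delta_s}s<\infty.\tag{2.14}$$

For $s\ge2$ let $H_s=\epsilon_s(\frac12-n_s)+\frac12v_se_{s-1}^2$, which is nonnegative. Substituting $n_{s+1}=\tilde n_s+e_s^2/2$ and using (2.9) and (2.10) verifies the identities

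$$v_sn_s-v_{s+1}n_{s+1}=\tfrac12v_{s+1}e_s^2+v_s(n_s-\tilde n_s)-\big(\tilde n_se_s+\tfrac13e_s^3\big)',\tag{2.15}$$

$$H_s-H_{s+1}=\tfrac12\epsilon_{s+1}e_s^2+\tfrac12v_s(e_s-e_{s-1})^2+\big((\tfrac12-\tilde n_s)e_s-\tfrac16e_s^3\big)'.\tag{2.16}$$

The middle terms on the right are nonnegative. By (2.13), both differentiated expressions lie between $0$ and $e_s/2$. Moreover $\int_\ell^0v_2n_2\le M_2/2$ and $\int_0^\infty H_2\le M_2/2+1/4$.

Integrate (2.15) over $(\ell,0)$ and (2.16) over $(0,\infty)$, and sum over $2\le s<S$. Since $M_2+\sum_{2\le s<S}e_s(0)=M_S$, we obtain

$$\sum_{s=2}^{S-1}\int_\ell^0v_{s+1}e_s^2\le M_S,\qquad \sum_{s=2}^{S-1}\int_0^\infty\epsilon_{s+1}e_s^2\le M_S+\tfrac12.\tag{2.17}$$

Next, $\rho_S=\rho_2+\sum_{2\le s<S}e_s$ and $e_s=n_{s+1}'+\epsilon_{s+1}e_s$. Also $\int_0^\infty\epsilon_{s+1}=M_{s+1}\le M_S$ for $s<S$. The Cauchy–Schwarz inequality and (2.17) therefore give

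$$\int_0^\infty\rho_S\le\int_0^\infty\rho_2+\frac S2+\sqrt S\,(M_S+1).$$

The left side is at least $M_S^2/2$, because $\rho_S(q)\ge\max(0,M_S-q)$ for $q\ge0$. This proves the first two claims in (2.14).

Finally, $-\epsilon_{s+1}\le e_s'\le v_{s+1}$. Integrating $(e_s^3)'$ inward from the two ends of $J$ gives

$$\delta_s^3\le\alpha_s^3+3\int_\ell^0v_{s+1}e_s^2+3\int_0^\infty\epsilon_{s+1}e_s^2.$$

Hence $\sum_{2\le s<S}\delta_s^3=O(\sqrt S)$. Hölder's inequality gives $\sum_{2\le s<S}\delta_s=O(S^{5/6})$, and partial summation gives the third claim.

*Step 5: Averaging over the order.* Fix $z\in(0,\frac12)$ with $G(z)<\infty$. For $s\ge2$ put

$$\theta_s=\frac{R_{s-1}}{R_s},\qquad \mu_s=v_s(\theta_s-1),\qquad \Lambda_s=\log R_s+zm_s,\qquad x_s=\frac{m_s}s.$$

Step 2 gives $\Lambda_s'=-z\mu_s$ and $0\le\mu_s\le\epsilon_s$. By (2.8) and (2.13), $1\le\theta_{s+1}\le1+\delta_s$. Step 3 gives $\Lambda_s(\infty)=0$, so that $0\le\Lambda_s\le z\rho_s$. It also gives

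$$z\int_J\mu_s=\Lambda_s(\ell)=\log G(z)+\sum_{i<s}\{\log(1-\alpha_iz)+\alpha_iz\}\le\log G(z).\tag{2.18}$$

Consider
$$Z_s=\int_J\mu_s\log(1+zx_s)\,dq.$$
Since $m_s\le M_s+\max(q,0)$ and $\int_0^\infty q\epsilon_s=\int_0^\infty\rho_s$, the bounds (2.14) and (2.18) show that

$$0\le Z_s\le\frac zs\Big(M_s\int_J\mu_s+\int_0^\infty\rho_s\Big)=O(1).\tag{2.19}$$

Write

$$Z_{s+1}-Z_s=\int_J(\mu_{s+1}-\mu_s)\log(1+zx_{s+1})+\int_J\mu_s\log\frac{1+zx_{s+1}}{1+zx_s}.$$

In the first integral, $\mu_{s+1}-\mu_s=-\Delta'/z$, where $\Delta=\Lambda_{s+1}-\Lambda_s=ze_s-\log\theta_{s+1}$. Integrate by parts. The boundary term at infinity vanishes, because $\Delta$ decreases exponentially. The term at $\ell$ is $O(\alpha_s^2)$, by (2.18) and $x_{s+1}(\ell)\le1$. What remains is

$$\frac1{s+1}\int_J\frac{v_{s+1}\Delta}{1+zx_{s+1}},\qquad\text{where}\quad v_{s+1}\Delta=zn_{s+1}'-\mu_{s+1}\{1+O(\delta_s)\}.$$

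In the second integral, $x_{s+1}-x_s=(e_s-x_s)/(s+1)$. So, uniformly in $q$,

$$\log\frac{1+zx_{s+1}}{1+zx_s}=-\frac1s\,\frac{zx_s}{1+zx_s}+O\Big(\frac{\delta_s}s+\frac1{s^2}\Big).$$

As $\int_J\mu_s$ is bounded, we conclude that

$$Z_{s+1}-Z_s=\frac1{s+1}\int_J\frac{zn_{s+1}'-\mu_{s+1}}{1+zx_{s+1}}-\frac1s\int_J\frac{zx_s\mu_s}{1+zx_s}+O\Big(\alpha_s^2+\frac{\delta_s}s+\frac1{s^2}\Big).$$

The errors are summable, by (2.13) and (2.14). When we sum over $s$, the two terms containing $\mu_s$ combine, and (2.19) yields

$$\sum_{s=2}^S\frac1s\Big(\int_J\frac{z^2n_s'}{1+zx_s}\,dq-\Lambda_s(\ell)\Big)=O(1).\tag{2.20}$$

Let $\nu_s$ be the image of the measure $n_s'(q)\,dq$ under $q\mapsto x_s(q)$. It is nonnegative, has mass at most $\frac12$, and does not depend on $z$. Along a subsequence, $(\log S)^{-1}\sum_{s=2}^S\nu_s/s$ converges vaguely to a finite measure $\nu$ on $[0,\infty)$. The function $x\mapsto(1+zx)^{-1}$ vanishes at infinity. Dividing (2.20) by $\log S$ and using (2.18), we therefore get, for all small $z>0$,

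$$\log G(z)=-\sum_i\{\log(1-\alpha_iz)+\alpha_iz\}+z^2\int_{[0,\infty)}\frac{\nu(dx)}{1+zx}.\tag{2.21}$$

*Step 6: Return to $F$.* Undo the affine change of Step 1, rescaling $\alpha_i$ and $\nu$. Then $\log\hat F(a+z)$ equals the right side of (2.21) plus an affine function of $z$.

Now $\log\hat F$ is holomorphic near the interval $(0,2a)$. Hence $\int(1+zx)^{-1}\nu(dx)$ continues holomorphically across $(-a,0)$. By the Stieltjes inversion formula, $\nu$ has no mass on $(1/a,\infty)$, and the identity extends to $(-a,0)$. Differentiating twice gives, for $0<\zeta<a$,

$$(\log\hat F)''(\zeta)=2\nu(\{0\})+\sum_{\alpha_i>0}\frac1{(a+1/\alpha_i-\zeta)^2}+\int_{(0,1/a]}\frac{2x^{-3}\,\nu(dx)}{(\zeta+1/x-a)^3}.$$

This is (1.3) with $z_0=a$ and $t=1/x-a$. The measure $U$ satisfies the integrability condition because $\nu$ is finite. QED

**Theorem 1.** *For a real Schwartz function $K$ with $\int K=1$, the following are equivalent.*

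*(a) $K$ is correctable: $Q_s(q)$ is nonsingular for all $s\ge1$ and $q>\ell$.*

*(b) For every nonzero real polynomial $p$, the function $y\mapsto\int_0^\infty K(y-u)p(u)\,du$ has at most $\deg p$ zeros in $(\ell,\infty)$, counting multiplicity.*

*(c) $L(z)/z\in\mathcal R$, and $K$ does not coincide with a nonzero exponential polynomial on any half-line $(-\infty,q)$.*

**Proof:** The function $F=IK$ satisfies Assumption A. We have $\hat F(z)=L(z)/z$ at every $z>0$ where $L$ converges absolutely, and $\det Q_s=\tau_s$ by (1.4). Since $\int_0^\infty K(y-u)u^k\,du=k!\,c_k(y)$, (a) and (b) are equivalent by (F1).

Assume (a). Integration by parts shows that $Q_s(\infty)$ is unit upper triangular. So $\tau_s\to1$ at infinity, and hence $\tau_s>0$ on $J$. Proposition 2 gives the first part of (c). If $K$ were a nonzero exponential polynomial on $(-\infty,q)$, the rows of $Q_s(q)$ would be dependent for large $s$.

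Assume (c). The $c_k$ are independent on right half-lines, because $c_k(w)\sim w^k/k!$. A linear relation among them on $(-\infty,q)$, with $q>\ell$, would on differentiation make $K$ a nonzero exponential polynomial there. So Proposition 1 applies and gives (a). QED

**Remarks:**

1. The equations (2.7) are a form of the known recurrences for Laurent biorthogonal polynomials and the relativistic Toda chain. See Kharchev, Mironov and Zhedanov (1997).

2. The identities (2.15) and (2.16) pair two conservation laws to produce a positive quantity. That idea is borrowed from interaction Morawetz estimates for dispersive equations (Colliander, Keel, Staffilani, Takaoka and Tao, 2004).

## 3. Consequences and examples

Correcting at a right boundary amounts to using the reflected kernel $K(-w)$. Requiring both corrections removes most of the freedom in $U$.

**Theorem 2.** *A kernel $K$ and its reflection are both correctable if and only if $K$ is a PF density that does not coincide with a nonzero exponential polynomial on any half-line. A symmetric kernel is correctable if and only if it is a PF density.*

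**Proof:** We use the identity $(z+\lambda)^{-2}=\int_\lambda^\infty2(z+t)^{-3}dt$. If $L$ has the form (2.2), then $L(z)/z$ satisfies (1.3) with
$$U(dt)=\big(1+\#\{i:\beta_i>0,\ 1/\beta_i\le t\}\big)\,dt.$$
The same holds for the reflection, so Theorem 1 gives sufficiency.

Conversely, let both kernels be correctable. Then $L$ is holomorphic near zero and $L(0)=1$. Let $\sigma,\lambda_i,U$ be the parameters of $K$, and let $\check\lambda_i$ be the corresponding sequence for its reflection. Define a signed measure by $\omega(dt)=U(dt)-(1+\#\{i:\check\lambda_i\le t\})\,dt$ on $[0,\infty)$, and $\omega=0$ on $(-\infty,0)$. For small $z>0$,

$$(\log L)''(z)-\sum_i\frac1{(\lambda_i-z)^2}-\sum_i\frac1{(\check\lambda_i+z)^2}=\sigma^2+\int\frac{2\,\omega(dt)}{(z+t)^3}.\tag{3.1}$$

The right side is holomorphic off $(-\infty,0]$. The left side is holomorphic near zero. By (1.3) for the reflected kernel, it also continues holomorphically off $[0,\infty)$. So (3.1) extends to an entire function.

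The jump of the integral across the real axis at $z=-t$ is a nonzero constant times the distributional derivative $\omega''(t)$. Thus $\omega''=0$. Since $\omega$ vanishes on $(-\infty,0)$, it vanishes everywhere. Integrating (3.1) twice now gives (2.2), and $K$ is PF by (F4).

It remains to exclude the degenerate case for a symmetric PF kernel. Suppose such a kernel is a nonzero exponential polynomial on a left half-line. Then $L$ has only finitely many poles with $\operatorname{Re}z>0$, so by symmetry the product in (2.2) is finite. Since $L(iy)$ decreases rapidly, $\sigma>0$, and $K$ is real analytic. It is then an exponential polynomial on all of $\mathbb R$, which is impossible for a nonzero Schwartz function. QED

The next result shows what correctability means for the estimator. Part (a) is the calculation of Bearse and Rilstone, with their invertibility assumption now verified.

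**Proposition 3.** *(a) Let $K$ be correctable, with $\ell<0$, and let $f,f',\dots,f^{(s)}$ be bounded on $[0,\infty)$. Then for $0\le j<s$, uniformly in $y\ge0$,*

$$\mathcal E[\tilde f^{(j)}(y)]-f^{(j)}(y)=O(\gamma^{s-j}),\qquad \operatorname{Var}[\tilde f^{(j)}(y)]=O\big((N\gamma^{2j+1})^{-1}\big).$$

*(b) Suppose $K$ is not correctable and is not a nonzero exponential polynomial on any left half-line. Then there are an order $s$ and a translate of $K$ with the following property. For every $N$, every $\gamma$ and every density $f$ that is positive on $[0,\infty)$, the sum $\sum_j\operatorname{Var}[\tilde f^{(j)}(y)]$ tends to infinity as $y\downarrow0$.*

**Proof:** (a) The matrix $Q_s$ is continuous and nonsingular on $[0,\infty]$, so its inverse is bounded there. By Taylor's formula, uniformly in $y$,

$$\mathcal E\Big[K^{[s-1]}\Big(\frac{y-Y_1}\gamma\Big)\Big]=\gamma\int_{-\infty}^{y/\gamma}K^{[s-1]}(w)f(y-\gamma w)\,dw=Q_s(y/\gamma)\Gamma_sf^{[s-1]}(y)+O(\gamma^{s+1}).$$

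The second moments of this random vector are $O(\gamma)$. Both bounds now follow from (1.1).

(b) Some $\tau_s$ has a largest zero in $J$. Translate $K$ so that this zero is at the origin. Then $\|Q_s(y/\gamma)^{-1}\|\to\infty$ as $y\downarrow0$.

The covariance matrix of $K^{[s-1]}((y-Y_1)/\gamma)$ is continuous in $y$. It is positive definite at $y=0$, since otherwise a nontrivial combination of the $K^{(j)}$ would be constant, and hence zero, on $(-\infty,0)$. So the trace of the covariance matrix of (1.1) tends to infinity. QED

Propositions 1 and 2 also have a consequence in distribution theory. *Bondesson's class* consists of the laws on $[0,\infty)$ with Laplace transform

$$\exp\Big(-bz-\int_0^\infty(1-e^{-zu})k(u)\,du\Big),\qquad k(u)=\int e^{-tu}U(dt),\tag{3.2}$$

where $b\ge0$ and $U\ge0$.

**Proposition 4.** *Let $g$ be a probability density, smooth on $\mathbb R$, with $g$ and all its derivatives bounded and $\inf\operatorname{supp}g=0$. Then $g$ is in Bondesson's class if and only if $W(g,Ig,\dots,I^{s-1}g)>0$ on $(0,\infty)$ for every $s$.*

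**Proof:** Take $F=g$. Under (3.2), $(\log\hat g)''=\int2(z+t)^{-3}U(dt)$, so $\hat g\in\mathcal R$.

Independence of the $c_k$ on $(-\infty,q)$, $q>0$, holds because an exponential polynomial that vanishes on $(-\infty,0)$ is zero. On $(q,\infty)$ it holds because $c_k\sim w^{k-1}/(k-1)!$ for $k\ge1$, while $g\to0$ and $g\not\equiv0$ there. The last fact is the unboundedness of the support of a nondegenerate infinitely divisible law. So Proposition 1 applies.

Conversely, Proposition 2 gives (1.3) for $\hat g$. As $\log\hat g$ is analytic on $(0,\infty)$, there are no $\lambda_i$, and (1.3) holds for all $z>0$. The function $-(\log\hat g)'$ is nonnegative and decreasing, so $(\log\hat g)''$ is integrable at infinity. Hence $\sigma=0$ and
$$-(\log\hat g)'(z)=b+\int_0^\infty ue^{-zu}k(u)\,du$$
with $b\ge0$. Integrating from zero gives (3.2). QED

**Remarks:**

1. The normal, logistic and hyperbolic secant kernels have transforms $e^{z^2/2}$, $\pi z/\sin\pi z$ and $1/\cos z$. They are PF, so (1.1) exists for them at every order and at either boundary.

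2. No symmetric kernel of order greater than two is correctable, because PF densities are nonnegative.

3. No compactly supported kernel is correctable. Its transform $L$ would be entire of exponential type, and (1.3) would force all zeros of $L$ to be real. Hadamard's factorization would then give $|L(iy)|\ge1$, contrary to the Riemann–Lebesgue lemma.

4. Every kernel in Bondesson's class is correctable: add Lebesgue measure to the $U$ of (3.2). The lognormal and inverse Gaussian densities belong to this class (Bondesson, 1992). They are not PF, so their reflections are not correctable.

Bearse and Rilstone also assume that $K$ has order $s$, so that (1.1) reduces to the ordinary estimator away from the boundary. Despite Remark 2, one asymmetric kernel with unbounded support meets this order assumption and the invertibility assumption for every $s$. Consider

$$L(z)=e^{\Xi(z)},\qquad \Xi(z)=z^{3/2}\exp(-z^{-1/3}),\tag{3.3}$$

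with principal branches on $\mathbb C\setminus(-\infty,0]$. There $\operatorname{Re}z^{-1/3}\ge\frac12|z|^{-1/3}$. So $|\Xi(z)|\le|z|^{3/2}$, and $\Xi$ vanishes to infinite order at zero. On each strip $0\le\operatorname{Re}z\le A$ we have $\operatorname{Re}\Xi(z)\sim-|z|^{3/2}/\sqrt2$ as $|z|\to\infty$.

It follows that $L(iy)$ is the Fourier transform of a real analytic kernel $K$, all of whose moments of positive order vanish. Shifting the contour of inversion shows that $K(w)=O(e^{Aw})$ for every $A>0$, and that $K$ has the transform (3.3) on $(0,\infty)$.

Cauchy's formula for $\Xi''$, taken around the cut, shows that $L(z)/z$ satisfies (1.3) with $\sigma=0$, no $\lambda_i$, and

$$U(dt)=\Big\{1+\frac1\pi\,t^{3/2}\exp\big(-\tfrac12t^{-1/3}\big)\cos\big(\tfrac{\sqrt3}2t^{-1/3}\big)\Big\}\,dt.$$

For $t\ge1$ the cosine is positive. For $t<1$ the second term is smaller than $1/\pi$ in absolute value. Thus $U\ge0$. A real analytic kernel cannot be an exponential polynomial on a half-line, so $K$ is correctable by Theorem 1. Moreover $Q_s(\infty)$ is the identity matrix for every $s$.

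## 4. Conclusion

Among Schwartz kernels, those for which derivative-based boundary correction exists at every order and centering have been identified. In the symmetric case they are the Pólya frequency densities. At a single boundary the class is much wider, and it contains a kernel of infinite order.

The necessity results use all centerings, that is, all $q>\ell$. They do not classify the kernels for which $Q_s(q)$ is invertible only for $q\ge0$ at one fixed centering. Nor do they cover piecewise polynomial kernels differentiated inside their support, which have only finitely many independent derivatives. The sufficiency results hold for every centering with $\ell<0$.
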